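\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\bE{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\bR{\mathbb{R}}
\newcommand\bN{\mathbb{N}}
\newcommand\cX{\mathcal{X}}
\newcommand\one[1]{\mathbf{1}[#1]}
\DeclareMathOperator{\cov}{Cov}

\title{Staleness in Asynchronous Federated Learning:\\ A Short Proof of the Delay Formula by Time Reversal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In asynchronous federated learning, the model keeps changing while a client computes a gradient. Alahyane, Comte, Jonckheere, and Moulines showed that, under \texttt{Generalized AsyncSGD}, the mean relative delay at a client equals its mean queue length, and they deduced closed forms for this delay and its gradient. Their proof combines the theory of Jackson networks with an ergodic argument modeled on Little's law. We replace both by one observation: in steady state, a finite trajectory is exactly as likely as the same trajectory read backwards. This symmetry is checked in one line. It gives the stationary distribution, and it matches the mean delay with the mean queue length term by term. The complete proof starts from the transition probabilities and takes about a page. We also correct the diagonal case of the second-moment formula in the original statement.
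\end{abstract}

\section{INTRODUCTION}

In federated learning (FL), a central server (CS) trains a model with gradients that clients compute on their own data. Asynchronous algorithms such as \texttt{AsyncSGD}~\cite{koloskova} and \texttt{Generalized AsyncSGD}~\cite{leconte} apply each gradient as soon as it is returned, and they let requests for gradients, called \emph{tasks}, queue at the clients. A gradient may therefore be stale when it is applied. Its staleness is measured by the \emph{relative delay}, the number of model updates that take place while the task is at the client.

The mean relative delay enters the convergence bound of~\cite{leconte}, so one needs to evaluate and differentiate it in order to tune the algorithm. The main theorem of Alahyane, Comte, Jonckheere, and Moulines~\cite[Theorem~3.1]{acjm} provides exact formulas for both purposes. In this paper, we show that the calculation which identifies the stationary distribution already contains the central identity of that theorem, so that no separate proof of Little's law is needed.

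\subsection{Related work}

The average delay in asynchronous gradient descent was related to the average concurrency in~\cite[Remark~5]{koloskova}. \cite{leconte} modeled the clients as a closed Jackson network~\cite{gordon} and bounded the delay at each client in a saturated regime. \cite{acjm} obtained the exact formulas studied here. \cite{acj} extends them to a network with communication delays, working under a Palm measure. That larger model is outside our scope, and we make no comparison with its proof.

The identity between delay and queue length is an instance of Little's law~\cite{little}, whose proofs are surveyed in~\cite{whitt}. Sample-path proofs~\cite{stidham} compare two long-run averages and show that a boundary term is negligible. This is the method of~\cite{acjm}. Stationary proofs~\cite{baccelli} write the queue length as a sum over the infinite past and apply Campbell's formula. Either method leaves the stationary distribution to be found separately.

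Time reversal is also a classical tool. The idea of exchanging arrivals with departures to study sojourn times is due to Reich~\cite{reich}, and it was developed for networks in~\cite{kelly,kellypollett}. The reversibility of the present network belongs to this theory. What we add is its use, through a quantity that reversal leaves unchanged, to prove the delay identity. For the remaining formulas, we keep the tail-probability method of Buzen~\cite{buzen} and the differentiation of the product form, both of which are used in~\cite{acjm}.

\subsection{Contributions}

\textbf{Derive the stationary distribution and the delay from one symmetry.}
We prove \cite[Theorem~3.1]{acjm} directly from the transition probabilities. The proof uses no ergodic theorem, no Palm calculus, no extension to negative times, and no result from queueing theory.

\smallskip\noindent
\textbf{Correct the diagonal second moments.}
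The formula for $\bE[X_iX_j]$ in~\cite{acjm} is stated for all $i,j$, but it fails for $i=j$ as soon as there are two tasks. We prove it for $i\ne j$ and prove the correct formula for $i=j$.

\subsection{Notations}

We write $\bN=\{0,1,2,\ldots\}$, $\one{\cdot}$ for an indicator, $e_i$ for the $i$-th unit vector, and $|x|$ for the sum of the entries of a non-negative vector~$x$. Vectors are compared entrywise, and $\rho^x=\prod_i\rho_i^{x_i}$. For an integer~$k$, we set $\cX_{n,k}=\{x\in\bN^n:|x|=k\}$, which is empty if $k<0$.

\section{MODEL AND PRIOR RESULTS}

\subsection{Asynchronous federated learning}\label{sec:model}

We recall the part of the model of~\cite{acjm} that determines the delays. There are $n$ clients and $m\ge1$ tasks. Client~$i$ processes its tasks in order of arrival, with independent exponential processing times of rate $\mu_i>0$. The CS routes tasks according to a probability vector~$p$ with positive entries. We set $\rho_i=p_i/\mu_i$.

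The state $X_t=(X_{1,t},\ldots,X_{n,t})\in\cX_{n,m-1}$ counts the tasks at each client at the end of round~$t$. Round $t\ge1$ begins when the CS sends a task to a client~$A_t$, drawn from~$p$ independently of the past. It ends when some client~$C_t$ completes a task, so that
\begin{equation}\label{eq:rec}
X_{t-1}+e_{A_t}=X_t+e_{C_t}.
\end{equation}
Given $A_t$ and the past, and writing $y=X_{t-1}+e_{A_t}$, each client~$c$ with $y_c>0$ is the one to finish with probability $\mu_c/M(y)$, where $M(y)=\sum_j\mu_j\one{y_j>0}$.

The relative delay $D_{i,t}$ is zero if $A_t\ne i$. If $A_t=i$, it is
\begin{equation}\label{eq:def}
D_{i,t}=\min\Big\{r\in\bN:\sum_{s=t}^{t+r}\one{C_s=i}=X_{i,t-1}+1\Big\}.
\end{equation}

\subsection{Queueing dynamics}

Define
\begin{equation}\label{eq:pi}
Z_{n,k}=\sum_{x\in\cX_{n,k}}\rho^x,
\qquad
\pi(x)=\frac{\rho^x}{Z_{n,m-1}},\quad x\in\cX_{n,m-1}.
\end{equation}
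Let $Z_{\nu,k}$ be the same sum for the first $\nu$ clients. Then $Z_{\nu,0}=1$ and $Z_{1,k}=\rho_1^k$ for $k\ge0$. Separating the terms with $x_\nu=0$ from the others gives Buzen's recursion~\cite{buzen},
\begin{equation}\label{eq:buzen}
Z_{\nu,k}=Z_{\nu-1,k}+\rho_\nu Z_{\nu,k-1},\qquad 2\le\nu\le n,\quad k\ge1.
\end{equation}

It is known that $\pi$ is stationary~\cite[Proposition~2.1]{acjm}. We prove this fact in the following form.

\begin{proposition}\label{prop:rev}
If $X_0\sim\pi$, then for each $r\ge1$ the list
\[
(X_0,A_1,C_1,X_1,\ldots,X_{r-1},A_r,C_r,X_r)
\]
has the same distribution as its reverse
\[
(X_r,C_r,A_r,X_{r-1},\ldots,X_1,C_1,A_1,X_0).
\]
Moreover, $\pi$ is the unique stationary distribution of the Markov chain $(X_t,t\in\bN)$.
\end{proposition}

\begin{proof}
The verification is in Appendix~\ref{app:rev}.
\end{proof}

As in~\cite{acjm}, the system is in steady state from now on, that is, $X_0\sim\pi$. The distributions of $X_t$ and $D_{i,t}$ then do not depend on~$t$, and we write $X_i$ for $X_{i,0}$ and $D_i$ for $D_{i,1}$.

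\section{COMPUTE THE RELATIVE DELAY}

\subsection{Delay and gradient}

To give a meaning to partial derivatives in~$p$, we extend the model to all $p\in\bR_{>0}^n$ by routing according to $p/|p|$. All states have the same number of tasks, so rescaling~$p$ does not change~$\pi$. Hence~\eqref{eq:pi} gives the stationary distribution for every such~$p$.

\begin{theorem}[{\cite[Theorem~3.1]{acjm}, with the diagonal case corrected}]\label{theo:main}
For all $i,j\in\{1,\ldots,n\}$,
\begin{align}
\bE[D_i]&=\bE[X_i],\label{eq:D}\\
\frac{\partial\bE[D_i]}{\partial p_j}&=\frac1{p_j}\cov[X_i,X_j].\label{eq:grad}
\end{align}
With the constants computed by~\eqref{eq:buzen}, the moments are
\begin{align}
\bE[X_i]&=\sum_{k=1}^{m-1}\rho_i^k\,\frac{Z_{n,m-1-k}}{Z_{n,m-1}},\label{eq:Xi}\\
\bE[X_iX_j]&=\sum_{\substack{k,\ell\ge1\\k+\ell\le m-1}}\rho_i^k\rho_j^\ell\,\frac{Z_{n,m-1-k-\ell}}{Z_{n,m-1}}\qquad(i\ne j),\label{eq:XiXj}\\
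\bE[X_i^2]&=\sum_{k=1}^{m-1}(2k-1)\,\rho_i^k\,\frac{Z_{n,m-1-k}}{Z_{n,m-1}}.\label{eq:Xi2}
\end{align}
\end{theorem}

\begin{proof}
Appendix~\ref{app:main} contains the full argument. The idea for~\eqref{eq:D} is that reversing the first $r$ rounds exchanges the following two events:
\begin{itemize}
\item round~$1$ sends client~$i$ a task that is still there after round~$r$;
\item round~$r$ removes from client~$i$ a task that was already there before round~$1$.
\end{itemize}
They are therefore equally likely. The first occurs for exactly $D_i$ values of~$r$, and the second for exactly $X_i$ values of~$r$.
\end{proof}

\subsection{Discussion}

\paragraph{What has been simplified?}
The proof of~\eqref{eq:D} in~\cite[Section~D]{acjm} goes through four lemmas and a corollary. It derives a recursion for the delays, builds a bijection between assignments and completions, and squeezes the cumulative delay between two cumulative queue lengths. It then applies ergodic theorems to the delays, the queue lengths, and the times needed to empty a queue. The stationary distribution is imported from the theory of Jackson networks observed at transition times.

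The shortest earlier route we know is the stationary proof of Little's law~\cite{baccelli}. There, one first establishes~$\pi$ and then extends the process to negative times. One next identifies the tasks present at time~$0$ with past assignments, rules out tasks of infinite age, and shifts each term back to the origin. In our proof, the step that establishes~$\pi$ also pairs the terms of the two means, and only two counts remain.

\paragraph{The diagonal case.}
The restriction $i\ne j$ in~\eqref{eq:XiXj} is necessary. For $m=2$, the sum in~\eqref{eq:XiXj} is empty, whereas $\bE[X_i^2]=\rho_i/|\rho|>0$. In general, \eqref{eq:tail} below shows that, for $i=j$, this sum equals $\bE[X_i(X_i-1)/2]$. The calculation in~\cite{acjm} is carried out for two distinct clients and is correct in that case.

\paragraph{Other processing-time distributions.}
Reversal uses the exponential assumption, under which the theorem is stated. For~\eqref{eq:D} alone, a version of the classical shift argument can take its place. Suppose only that $((X_{t-1},A_t,C_t),t\ge1)$ is stationary, that~\eqref{eq:rec} holds, and that every task is eventually completed. Take $K_r$ from~\eqref{eq:K} below, and let $K'_{r-1}=X_{i,1}-\sum_{s=2}^r\one{C_s=i}$ be $K_{r-1}$ shifted by one round. Since $K'_{r-1}=K_r+\one{A_1=i}$ and $K_{r-1}=K_r+\one{C_r=i}$,
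\[
\one{A_1=i,\,K_r\ge0}-\one{C_r=i,\,K_r\ge0}=\max(K'_{r-1},0)-\max(K_{r-1},0).
\]
The right-hand side has mean zero by stationarity, so~\eqref{eq:line} still holds.

\section{CONCLUSION}

The stationary distribution of \texttt{Generalized AsyncSGD} and the formula for its mean relative delay follow from the same symmetry of finite trajectories. The gradient and the moments then require only manipulations of finite sums. When these formulas are used to optimize the routing vector, the diagonal terms of the gradient should be evaluated with~\eqref{eq:Xi2}.

\newpage
\appendix
\begin{center}
{\large\bfseries Supplementary Materials}
\end{center}

\section{Proof of Proposition~\ref{prop:rev}}\label{app:rev}

A list $(x_0,a_1,c_1,x_1,\ldots,a_r,c_r,x_r)$ of states and clients is a possible trajectory if and only if $x_{t-1}+e_{a_t}=x_t+e_{c_t}$ for each~$t$. Call this common vector~$y_t$. The reverse of a possible trajectory is thus possible, with the same vectors~$y_t$ in the opposite order. Since $p_a=\rho_a\mu_a$, the probability of the trajectory is
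\[
\frac{\rho^{x_0}}{Z_{n,m-1}}\prod_{t=1}^r\frac{p_{a_t}\mu_{c_t}}{M(y_t)}
=\frac{\rho^{\,x_0+\sum_te_{a_t}}}{Z_{n,m-1}}\prod_{t=1}^r\frac{\mu_{a_t}\mu_{c_t}}{M(y_t)}.
\]
Reversal leaves the right-hand side unchanged, because $x_0+\sum_te_{a_t}=x_r+\sum_te_{c_t}$. This proves the first claim.

In particular, the last state of the list has the same distribution as the first, so $\pi$ is stationary. One round can move a task from any non-empty client to any other client. The finite chain is therefore irreducible, and its stationary distribution is unique.\qed

\section{Proof of Theorem~\ref{theo:main}}\label{app:main}

\subsection{Proof of Equation~(\ref{eq:D})}

Fix~$i$. For $r\ge0$, summing~\eqref{eq:rec} over the first $r$ rounds gives two expressions for the same quantity:
\begin{equation}\label{eq:K}
K_r:=X_{i,0}-\sum_{s=1}^r\one{C_s=i}=X_{i,r}-\sum_{s=1}^r\one{A_s=i}.
\end{equation}
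For $r\ge1$, reversing the first $r$ rounds exchanges these two expressions, and it exchanges $A_1$ with~$C_r$. By Proposition~\ref{prop:rev}, the pairs $(A_1,K_r)$ and $(C_r,K_r)$ have the same distribution.

The sequence $(K_r)$ starts at $X_i\ge0$, drops by one when $C_r=i$, and otherwise stays constant. It reaches~$0$ almost surely: if $K_r>0$, then $X_{i,r}\ge K_r>0$, so the next round is a drop with conditional probability at least $\mu_i/|\mu|$. This gives two counts.
\begin{itemize}
\item If $A_1=i$, then~\eqref{eq:def} reads $D_i=\min\{r\in\bN:K_{r+1}=-1\}$, which is the number of $r\ge1$ with $K_r\ge0$. Otherwise, $D_i=0$.
\item Almost surely, exactly $X_i$ of the drops end at a non-negative value.
\end{itemize}
Taking expectations of these counts, which are sums of indicators, we obtain
\begin{equation}\label{eq:line}
\bE[D_i]=\sum_{r\ge1}\bP(A_1=i,\,K_r\ge0)=\sum_{r\ge1}\bP(C_r=i,\,K_r\ge0)=\bE[X_i].
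\end{equation}

\subsection{Proof of Equation~(\ref{eq:grad})}

By~\eqref{eq:D} and~\eqref{eq:pi}, $\bE[D_i]=\sum_xx_i\rho^x\big/\sum_x\rho^x$, where both sums run over the finite set $\cX_{n,m-1}$. Since $p_j\,\partial\rho^x/\partial p_j=x_j\rho^x$, the quotient rule gives
\[
p_j\frac{\partial\bE[D_i]}{\partial p_j}=\bE[X_iX_j]-\bE[X_i]\,\bE[X_j].
\]

\subsection{Proof of Equations~(\ref{eq:Xi})--(\ref{eq:Xi2})}

Let $X\sim\pi$ be the state at time~$0$. For $v\in\bN^n$, the states $x\ge v$ are exactly the vectors $v+z$ with $z\in\cX_{n,m-1-|v|}$. Hence
\begin{equation}\label{eq:tail}
\bP(X\ge v)=\rho^v\,\frac{Z_{n,m-1-|v|}}{Z_{n,m-1}},
\end{equation}
which is zero if $|v|>m-1$. The three formulas follow by taking expectations in
\[
X_i=\sum_{k\ge1}\one{X\ge ke_i},\qquad
X_iX_j=\sum_{k,\ell\ge1}\one{X\ge ke_i+\ell e_j},\qquad
X_i^2=\sum_{k\ge1}(2k-1)\one{X\ge ke_i},
\]
where $i\ne j$ in the middle identity.\qed

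\end{document}
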